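# Sharp Bounds for Fourier Coefficients of Densities and for Nonnegative Kernel Estimators on Rotation Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close to one the Fourier coefficients of a probability density on $\mathrm{SO}(n)$, $n=3$ or $n\ge5$, can be in operator norm. Among all densities with a given distribution of values, the spectral gap is smallest exactly for the nondecreasing functions of $\langle\eta,x\xi\rangle$, where $\xi,\eta$ are unit vectors. In particular, preimages of spherical caps have the smallest spectral gap among all sets of the same measure.

This follows from a theorem on an arbitrary compact connected Lie group: every normalized real matrix coefficient of a representation without invariant vectors is dominated in the convex order by a coordinate function of the sphere $\mathbb S^k$, where $k$ is the least codimension of a proper closed subgroup. For every such group we obtain the optimal order of the spectral gap, and for semisimple groups the structure of the extremal sets of small measure.

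As an application we bound from below the mean integrated squared error of every kernel density estimator with a fixed nonnegative kernel. On the rotation groups above, the bound is attained for every sample size by densities sufficiently close to the uniform one.

## 1 Introduction

Densities on the rotation group describe the orientations of the crystals in a polycrystalline material. They are commonly estimated with nonnegative kernels, so that the estimate is again a density. Let $G$ be a compact connected Lie group of positive dimension with Haar probability measure $\lambda$, and let $X_1,\dots,X_N$ be a random sample from a density $f\in L^2(G)$. A density $\psi\in L^2(G)$ defines the kernel density estimator and its mean integrated squared error,

$$f_\psi^*(x)=\frac1N\sum_{j=1}^N\psi(X_j^{-1}x),\qquad \mathrm{MISE}(f^*_\psi)=\mathbb E\,\|f-f_\psi^*\|^2 .$$

The variance is essentially $\|\psi\|^2/N$. The bias can be small only if some Fourier coefficient of $\psi$ has norm close to one. Hence the best possible performance is governed by the relation between the size of $\psi$ and the number

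$$\rho(\psi)=\sup\Big\{\|h*\psi\| : \|h\|=1,\ \int_G h\,\mathrm d\lambda=0\Big\}.$$

This is the largest operator norm of a nontrivial Fourier coefficient of $\psi$. We call $1-\rho(\psi)$ the *spectral gap*.

For $G=\mathrm{SO}(3)$, Hielscher [9, Lemma 1] proved that the mean squared singular value of every nontrivial Fourier coefficient of a square integrable density is less than one. He deduced a lower bound of order $N^{-1}$ for the MISE of zonal kernels [9, Theorem 7]. That inequality does not say how far below one the coefficients must stay.

The quantitative question has a longer history. On the circle, a density bounded by $M$ has spectral gap at least of order $M^{-2}$, and the sharp constant follows by rearrangement (cf. [14]). Estimates of this kind for compact connected groups underlie the local limit theorem of Major and Shlosman [12]. Shlosman [13] observed that noncommutativity improves them, and we do not claim that observation as new. The Plancherel formula gives $\rho(\psi)^2\le\|\psi\|^2/n$ on $\mathrm{SO}(n)$, $n\ge5$, as in the work of Gowers [7]. Ellis, Kindler, Lifshitz and Minzer [5] go far beyond this in high rank by hypercontractivity, with constants that are not sharp.

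The relevant parameter turns out to be

$$k=\min\{\dim G-\dim H : H \text{ a proper closed subgroup of } G\}. \tag{1}$$

The same number governs the doubling of small sets, by results of Jing, Tran and Zhang [10] and Machado [11]. We do not use those results.

The purpose of this paper is to solve the extremal problem. Let $\sigma_k$ be the distribution of one coordinate of a uniformly distributed point of $\mathbb S^k$. Our central result, Theorem 4, states that

$$\int_G\Phi\big(\langle u,D(x)v\rangle\big)\,\mathrm d\lambda(x)\le\int_{-1}^1\Phi\,\mathrm d\sigma_k$$

for every orthogonal representation $D$ without invariant vectors, all unit vectors $u,v$ and every continuous convex function $\Phi$.

In Theorem 5 we deduce a rearrangement inequality for $\rho(\psi)$. In Theorem 6 we show that it is sharp on $\mathrm{SO}(n)$, $n=3$ or $n\ge5$, and find all cases of equality. On $\mathrm{SO}(3)$ the extremal densities are fibre textures, and every density satisfies

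$$\rho(\psi)\le1-\frac1{\|\psi\|_\infty},\qquad \rho(\psi)\le1-\frac{8}{9\,\|\psi\|^2}. \tag{2}$$

Both constants are optimal.

For general $G$ we prove in Theorem 8 that the spectral gap is at least $c_k\|\psi\|^{-4/k}$, with an additional gain in representations of large dimension. The exponent is optimal for every $G$. This yields in Corollary 9 a necessary and sufficient condition on density bounds that forces products of independent random elements to equidistribute. For semisimple $G$, Theorem 10 shows that extremal sets of sufficiently small measure are exactly invariant under subgroups of codimension $k$. The threshold for the measure is not explicit.

Finally, Theorem 12 gives a lower bound for the MISE of all nonnegative kernels that do not depend on the sample, zonal or not. On $\mathrm{SO}(3)$ it implies

$$\mathrm{MISE}(f_\psi^*)\ge\Big(\frac{16}3\Big)^{1/3}\|f-1\|^{2/3}N^{-2/3}-\frac{\|f\|^2}{N} \tag{3}$$

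for every square integrable density $f$ and every $N$. The constant cannot be increased.

Our proof builds on two known ideas. One is the comparison of minimal submanifolds of a sphere with great spheres, as in Cheng, Li and Yau [2]. The other is to derive a differential inequality for an extremal profile, as Bavard and Pansu [1] did for the isoperimetric profile. The orbits of a representation are in general not minimal. The new point is that their mean curvature drops out of the differential inequality once we maximize over $u$ and $v$.

## 2 Harmonic Analysis on Compact Lie Groups

Throughout, $G$ is a compact connected Lie group of positive dimension and $k\ge1$ is given by (1). Functions and representations are real, representations are continuous, and $\|\cdot\|$ is the norm of $L^2(G)$. A density is a nonnegative function with integral one.

For $G=\mathrm{SO}(n)$ with $n=3$ or $n\ge5$ we have $k=n-1$. Indeed, the Lie algebra is simple, so $G$ acts by isometries with finite kernel on $G/H$ for every proper closed subgroup $H$. The isometry group of a connected $k$-dimensional manifold has dimension at most $k(k+1)/2$. Hence $k\ge n-1$, and $H=\mathrm{SO}(n-1)$ gives equality.

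### 2.1 Matrix Coefficients

Let $\widehat G_0$ be the set of equivalence classes of nontrivial irreducible orthogonal representations $D\colon G\to\mathrm O(V)$. We write $d=\dim V$ and

$$\hat\psi(D)=\int_G\psi(x)D(x)\,\mathrm d\lambda(x),\qquad h*\psi(x)=\int_Gh(xy^{-1})\psi(y)\,\mathrm d\lambda(y).$$

By the Peter–Weyl theorem,

$$\rho(\psi)=\sup_{D\in\widehat G_0}\|\hat\psi(D)\|_{\mathrm{op}}=\sup_{D,u,v}\int_G\psi\,g_{u,v}\,\mathrm d\lambda,\qquad g_{u,v}(x)=\langle u,D(x)v\rangle, \tag{4}$$

where $u,v\in V$ are unit vectors. For $\psi\in L^2(G)$ the supremum is attained, because convolution with $\psi$ is a compact operator.

The matrix coefficients $g=g_{u,v}$ satisfy

$$|g|\le1,\qquad\int_Gg\,\mathrm d\lambda=0,\qquad\int_Gg^2\,\mathrm d\lambda=\frac1d. \tag{5}$$

For the last identity, note that the mean of $D(x)vv^tD(x)^t$ is a symmetric intertwining operator of trace one, and so equals $d^{-1}I$. Since $g$ is real analytic and not constant, its level sets have measure zero.

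We set

$$S_{u,v}(t)=\int_G(g_{u,v}-t)_+\,\mathrm d\lambda,\qquad S_D(t)=\max_{|u|=|v|=1}S_{u,v}(t).$$

Both functions are convex and continuous, and $S_{u,v}$ is differentiable with $S_{u,v}'(t)=-\lambda(g_{u,v}>t)$. For every measurable set $A$ and every $t$ we have

$$\int_Ag_{u,v}\,\mathrm d\lambda\le S_{u,v}(t)+t\,\lambda(A), \tag{6}$$

with equality if and only if $A=\{g_{u,v}>t\}$ up to a null set.

### 2.2 The Spherical Model

The measure $\sigma_k$ has the density $\gamma_k(1-t^2)^{k/2-1}$ on $(-1,1)$, where $\gamma_k$ is a normalizing constant. Put

$$S_k(t)=\int(s-t)_+\,\mathrm d\sigma_k(s).$$

For $-1<t<1$ we have

$$S_k(t)-tS_k'(t)=\int_t^1s\,\mathrm d\sigma_k(s)=\frac{\gamma_k}k(1-t^2)^{k/2},$$

and therefore

$$(1-t^2)S_k''(t)=k\big(S_k(t)-tS_k'(t)\big). \tag{7}$$

For $\alpha\in[0,1]$ define $\tau(\alpha)\in[-1,1]$ by $\sigma_k((\tau(\alpha),1])=\alpha$. The *rearrangement* of a density $\psi$ on $G$ is the nondecreasing function $\psi^\sharp$ on $(-1,1)$ whose distribution under $\sigma_k$ equals that of $\psi$ under $\lambda$.

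For $c<1$ we also need the profiles

$$E_c(t)=\frac{(t-c)_+}{S_k(c)},\qquad J_c=\int E_c^2\,\mathrm d\sigma_k,\qquad \Lambda_c=\int tE_c(t)\,\mathrm d\sigma_k(t)=c+S_k(c)J_c. \tag{8}$$

They are the spherical versions of the Epanechnikov kernel [6, 8]. The number $J_c$ depends continuously on $c$. It tends to $1$ as $c\to-\infty$ and to $\infty$ as $c\to1$.

### 2.3 Kernels Concentrated near a Subgroup

The following kernels will show that our exponents are optimal.

**Lemma 1.** *There are $D\in\widehat G_0$, a subspace $W\ne\{0\}$ of $V$, constants $C,r_0>0$ and sets $B_r\subset G$, $0<r\le r_0$, such that $C^{-1}r^k\le\lambda(B_r)\le Cr^k$ and*

$$g_{v,v}(x)\ge1-Cr^2\qquad\text{for all }x\in B_r\text{ and all unit vectors }v\in W.$$

*For $\psi_r=1_{B_r}/\lambda(B_r)$, the matrix $\hat\psi_r(D)$ is symmetric and maps $W$ into itself. Its eigenvalues on $W$ lie in $[1-Cr^2,1]$.*

*Proof.* Let $H$ be a closed subgroup of codimension $k$. Decomposing $L^2(G/H)$, we find $D\in\widehat G_0$ whose space $W$ of $H$-invariant vectors is not zero. Choose an invariant Riemannian metric on $G/H$ and put

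$$B_r=\{x:\operatorname{dist}(xH,H)\le r\}.$$

The measure of $B_r$ is of order $r^k$. The maps $xH\mapsto D(x)v$ are uniformly Lipschitz for unit vectors $v\in W$, and $g_{v,v}(x)=1-\frac12|D(x)v-v|^2$. This gives the lower bound for $g_{v,v}$. The remaining assertions follow from $B_r^{-1}=B_r=HB_r$. □

## 3 Estimates for Matrix Coefficients

We first show that $S_D$ satisfies, in a weak sense, the inequality corresponding to (7).

**Lemma 2.** *Let $D\in\widehat G_0$ and $t\in(-1,1)$. Let $w$ be twice continuously differentiable near $t$, with $S_D\le w$ near $t$ and $S_D(t)=w(t)$. Let $u,v$ be unit vectors with $S_{u,v}(t)=S_D(t)$, and let $m$ be the dimension of the orbit of $u$ or of $v$. Then $\lambda(g_{u,v}>t)=-w'(t)$ and*

$$0\le m\big(w(t)-tw'(t)\big)\le(1-t^2)\,w''(t).$$

*Proof.* Since $g_{v,u}(x)=g_{u,v}(x^{-1})$, it suffices to consider the orbit of $v$. Write $g=g_{u,v}$ and $A=\{g>t\}$.

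The function $w-S_{u,v}$ has the local minimum $0$ at $t$. Hence $w'(t)=-\lambda(A)$ and

$$T:=\int_Ag\,\mathrm d\lambda=w(t)-tw'(t).$$

*Step 1: maximality of $v$.* Put $z=\int_AD(x)^tu\,\mathrm d\lambda(x)$. By (6), every unit vector $v'$ satisfies

$$\langle z,v'\rangle=\int_Ag_{u,v'}\,\mathrm d\lambda\le S_D(t)+t\lambda(A)=T=\langle z,v\rangle .$$

Consequently,

$$T=|z|\ge0\qquad\text{and}\qquad z=Tv. \tag{9}$$

*Step 2: a Laplacian adapted to $v$.* Let $\mathrm dD$ be the derived representation of the Lie algebra. Its values are skew-symmetric. The map $Y\mapsto\mathrm dD(Y)v$ has rank $m$, and its image is orthogonal to $v$. Choose $Y_1,\dots,Y_m$ such that the vectors $e_i=\mathrm dD(Y_i)v$ are orthonormal.

We regard the $Y_i$ as left invariant vector fields. Then $Y_ig(x)=\langle D(x)^tu,e_i\rangle$. Bessel's inequality for the orthonormal system $v,e_1,\dots,e_m$ gives

$$\sum_{i=1}^m(Y_ig)^2\le1-g^2. \tag{10}$$

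For $L=\sum_iY_i^2$ we have $Lg(x)=\langle u,D(x)b\rangle$, where

$$b=\sum_{i=1}^m\mathrm dD(Y_i)^2v,\qquad\langle v,b\rangle=-\sum_{i=1}^m|e_i|^2=-m.$$

By (9), the component of $b$ orthogonal to $v$ does not contribute to the integral of $Lg$ over $A$:

$$-\int_ALg\,\mathrm d\lambda=-\langle z,b\rangle=mT. \tag{11}$$

*Step 3: integration by parts.* For $\varepsilon>0$ let $\Phi_\varepsilon$ be the $C^2$ function that vanishes on $(-\infty,t-\varepsilon]$ and satisfies

$$\Phi_\varepsilon''(s)=\frac{(\varepsilon-|s-t|)_+}{\varepsilon^2}=\frac{(s-t+\varepsilon)_+-2(s-t)_++(s-t-\varepsilon)_+}{\varepsilon^2}.$$

By the invariance of $\lambda$, the integral of $L(\Phi_\varepsilon\circ g)$ vanishes. With (10) we obtain, for small $\varepsilon$,

$$\begin{aligned}
-\int_G\Phi_\varepsilon'(g)\,Lg\,\mathrm d\lambda&=\int_G\Phi_\varepsilon''(g)\sum_i(Y_ig)^2\,\mathrm d\lambda\\
&\le(1-t^2+2\varepsilon)\,\frac{S_{u,v}(t-\varepsilon)-2S_{u,v}(t)+S_{u,v}(t+\varepsilon)}{\varepsilon^2}\\
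&\le(1-t^2+2\varepsilon)\,\frac{w(t-\varepsilon)-2w(t)+w(t+\varepsilon)}{\varepsilon^2}.
\end{aligned}$$

As $\varepsilon\to0$, the functions $\Phi'_\varepsilon(g)$ converge boundedly and almost everywhere to $1_A$. By (11) the left hand side tends to $mT$. The right hand side tends to $(1-t^2)w''(t)$. □

A comparison principle follows.

**Lemma 3.** *Let $D\in\widehat G_0$, $-1\le t_1<1$ and $q\ge0$. If $S_D(t_1)\le qS_k(t_1)$, then $S_D\le qS_k$ on $[t_1,1]$.*

*Proof.* Both functions vanish at $1$. If the assertion fails, then $S_D-qS_k$ attains a maximum $\delta>0$ at some point $t\in(t_1,1)$.

We apply Lemma 2 with $w=qS_k+\delta$. The stabilizer of a unit vector is a proper closed subgroup, so $m\ge k$. Together with (7) this gives

$$k\big(w(t)-tw'(t)\big)\le(1-t^2)w''(t)=k\big(w(t)-tw'(t)\big)-k\delta,$$

which is impossible. □

**Theorem 4.** *Let $D$ be an orthogonal representation of $G$ on a real Hilbert space without nonzero invariant vectors, and let $u,v$ be unit vectors. Then every continuous convex function $\Phi\colon[-1,1]\to\mathbb R$ satisfies*

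$$\int_G\Phi\big(\langle u,D(x)v\rangle\big)\,\mathrm d\lambda(x)\le\int\Phi\,\mathrm d\sigma_k. \tag{12}$$

*If $D$ is irreducible of dimension $d$, then in addition*

$$S_D(t)\le\frac{C_k}d\,(1-t)^{1+k/2},\qquad\tfrac12\le t\le1, \tag{13}$$

*where $C_k$ depends only on $k$.*

*Proof.* Let $D$ be irreducible. By (5) we have $S_D(-1)=1=S_k(-1)$, so Lemma 3 gives $S_D\le S_k$ on $[-1,1]$. This is (12) for $\Phi(s)=(s-t)_+$. For affine $\Phi$ there is equality. Every continuous convex function is a uniform limit of nonnegative combinations of these two kinds of functions, so (12) follows.

A general $D$ is an orthogonal sum of representations from $\widehat G_0$. Let $u_j,v_j$ be the components of $u,v$. Then

$$\langle u,D(x)v\rangle=\sum_ja_jg_j(x),\qquad a_j=|u_j||v_j|,\qquad\sum_ja_j\le1,$$

where the $g_j$ are matrix coefficients of unit vectors in irreducible representations. Now (12) follows from Jensen's inequality and $\Phi(0)\le\int\Phi\,\mathrm d\sigma_k$.

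For (13), the inequality $(s-\frac12)_+\le s^2/2$ and (5) give $S_D(\frac12)\le1/(2d)$. By Lemma 3,

$$S_D(t)\le\frac{S_k(t)}{2d\,S_k(\frac12)},\qquad\tfrac12\le t\le1.$$

On this interval $S_k(t)$ is at most a constant multiple of $(1-t)^{1+k/2}$. □

## 4 Estimates for Fourier Coefficients

Theorem 4 and (4) lead to the following rearrangement inequality.

**Theorem 5.** *Every density $\psi$ on $G$ satisfies*

$$\rho(\psi)\le\int t\,\psi^\sharp(t)\,\mathrm d\sigma_k(t). \tag{14}$$

*Proof.* For $s>0$ put $A_s=\{\psi>s\}$ and $t_s=\tau(\lambda(A_s))$. Then $\{\psi^\sharp>s\}=(t_s,1)$ up to a null set. By (6),

$$\int_{A_s}g_{u,v}\,\mathrm d\lambda\le S_D(t_s)+t_s\lambda(A_s)=\int_{t_s}^1t\,\mathrm d\sigma_k(t)-(S_k-S_D)(t_s).$$

Integration with respect to $s$ gives

$$\|\hat\psi(D)\|_{\mathrm{op}}\le\int t\,\psi^\sharp(t)\,\mathrm d\sigma_k(t)-\int_0^\infty(S_k-S_D)(t_s)\,\mathrm ds. \tag{15}$$

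The last integrand is nonnegative by Theorem 4. □

### 4.1 The Rotation Groups

On the rotation groups, (14) is attained for every prescribed distribution of values.

**Theorem 6.** *Let $G=\mathrm{SO}(n)$ with $n=3$ or $n\ge5$. Equality holds in (14) if and only if there are $\xi,\eta\in\mathbb S^{n-1}$ such that*

$$\psi(x)=\psi^\sharp(\langle\eta,x\xi\rangle)\quad\text{almost everywhere}.$$

*In particular, among all sets $A$ of measure $\alpha\in(0,1)$, the spectral gap of $1_A/\alpha$ is smallest exactly for the sets $\{x:\langle\eta,x\xi\rangle>\tau(\alpha)\}$, up to null sets.*

*Proof.* The function $\langle\eta,x\xi\rangle$ is a matrix coefficient of the defining representation and has the distribution $\sigma_{n-1}$. Hence the stated densities give equality.

For the converse we may assume that $\psi$ is not constant. Every $D\in\widehat G_0$ other than the defining representation has dimension $d\ge5$ if $n=3$, and $d\ge n(n-1)/2$ if $n\ge5$. In both cases $d\ge5n/3$. By (5),

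$$S_D(0)\le\frac1{2\sqrt d}.$$

A standard Gaussian vector in $\mathbb R^n$ is the product of a uniform unit vector and an independent length whose mean is at most $\sqrt n$. Therefore

$$S_k(0)\ge\frac12\sqrt{\frac2{\pi n}}.$$

Lemma 3 now gives $S_D\le qS_k$ on $[0,1]$ with $q=\sqrt{3\pi/10}<1$. Moreover, $S_{u,v}(-t)=t+S_{-u,v}(t)$ and $S_k(-t)=t+S_k(t)$, so $S_k-S_D$ is even. It follows that

$$(S_k-S_D)(t)\ge(1-q)S_k(|t|)>0,\qquad-1<t<1.$$

Since $\psi$ is not constant, $t_s\in(-1,1)$ for a set of $s$ of positive measure. Thus the last integral in (15) has a positive lower bound common to all these $D$.

Equality in (14) must therefore be attained by a matrix coefficient $g(x)=\langle\eta,x\xi\rangle$. By the case of equality in (6), $A_s=\{g>t_s\}$ up to a null set for almost every $s$. This means $\psi=\psi^\sharp\circ g$. □

We record the bounds in terms of the maximum, the $L^2$-norm and the entropy of $\psi$.

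**Corollary 7.** *Let $\psi$ be a density on $G$.*

*(a) If $\psi\le M$, then $\rho(\psi)\le M\int_{\tau(1/M)}^1t\,\mathrm d\sigma_k(t)$.*

*(b) If $\|\psi\|^2\le J_c$, then $\rho(\psi)\le\Lambda_c$.*

*(c) We have $\rho(\psi)^2\le\frac2{k+1}\int_G\psi\log\psi\,\mathrm d\lambda$.*

*On $\mathrm{SO}(n)$, $n=3$ or $n\ge5$, the bounds (a) and (b) are attained for all $M\ge1$ and $c<1$. On $\mathrm{SO}(3)$ they imply (2).*

*Proof.* Let $g=g_{u,v}$. For every real $t$,

$$\int_G\psi g\,\mathrm d\lambda\le t+\int_G\psi\,(g-t)_+\,\mathrm d\lambda. \tag{16}$$

For (a), take $t=\tau(1/M)$ and bound the last integral by $MS_k(t)$.

For (b), take $t=c$. Theorem 4 gives $\|(g-c)_+\|^2\le S_k(c)^2J_c$. By the Cauchy–Schwarz inequality and (8), the right hand side of (16) is at most $c+S_k(c)J_c=\Lambda_c$.

For (c), the even moments of $\sigma_k$ are at most those of a centered normal distribution with variance $1/(k+1)$. The Gibbs inequality and Theorem 4 give, for $s>0$,

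$$s\int_G\psi g\,\mathrm d\lambda\le\int_G\psi\log\psi\,\mathrm d\lambda+\log\int_G\mathrm e^{sg}\,\mathrm d\lambda\le\int_G\psi\log\psi\,\mathrm d\lambda+\frac{s^2}{2(k+1)}.$$

Optimizing $s$ proves (c).

By Theorem 6, the profiles $M1_{(\tau(1/M),1)}$ and $E_c$ give equality in (a) and (b).

For $\mathrm{SO}(3)$, the measure $\sigma_2$ is uniform on $[-1,1]$, so the bound in (a) equals $1-1/M$. For $-1\le c<1$ we find

$$J_c=\frac8{3(1-c)},\qquad\Lambda_c=\frac{2+c}3=1-\frac8{9J_c}. \tag{17}$$

For $c<-1$ we have $\Lambda_c=1/(3|c|)$ and $J_c=1+3\Lambda_c^2$. Hence

$$J_c(1-\Lambda_c)=\frac89+\frac19(1-3\Lambda_c)^3\ge\frac89.$$

This proves (2). □

For a set of measure $\alpha$ in $\mathrm{SO}(n)$, $n\ge5$, part (c) replaces the Plancherel bound $\rho^2\le1/(n\alpha)$ by $\rho^2\le2\log(1/\alpha)/n$.

### 4.2 General Groups

On a general group we do not claim that (14) is attained. The order of the spectral gap that we obtain is nevertheless optimal.

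**Theorem 8.** *There is a constant $c_k>0$, depending only on $k$, such that every density $\psi\in L^2(G)$ and every $D\in\widehat G_0$ of dimension $d$ satisfy*

$$1-\|\hat\psi(D)\|_{\mathrm{op}}\ge c_k\min\Big\{1,\frac d{\|\psi\|^2}\Big\}^{2/k}.$$

*In particular,*

$$1-\rho(\psi)\ge c_k\|\psi\|^{-4/k}\ge c_k\|\psi\|_\infty^{-2/k}.$$

*For every $G$ the last two exponents are optimal.*

*Proof.* Let $0<\varepsilon\le\frac12$ and $t=1-\varepsilon$. By (13),

$$\|(g_{u,v}-t)_+\|^2=2\int_t^1S_{u,v}(s)\,\mathrm ds\le\frac{2C_k}d\,\varepsilon^{2+k/2}.$$

Thus (16) yields

$$\|\hat\psi(D)\|_{\mathrm{op}}\le1-\varepsilon+\varepsilon\Big(\frac{2C_k\|\psi\|^2\varepsilon^{k/2}}d\Big)^{1/2}.$$

For $\varepsilon=\min\{\frac12,(d/(8C_k\|\psi\|^2))^{2/k}\}$ the right hand side is at most $1-\varepsilon/2$. This proves the first inequality. The next two follow from $1\le\|\psi\|^2\le\|\psi\|_\infty$.

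The kernels $\psi_r$ of Lemma 1 have spectral gap at most $Cr^2$, while $\|\psi_r\|^2=\|\psi_r\|_\infty$ is of order $r^{-k}$. Hence the exponents are optimal. □

**Corollary 9.** *Let $M_1,M_2,\ldots>1$. The convolutions $\psi_1*\dots*\psi_j$ converge to $1$ in $L^2(G)$ for every choice of densities $\psi_i\le M_i$ if and only if*

$$\sum_{i=1}^\infty M_i^{-2/k}=\infty.$$

*If the series converges, there is a choice for which the corresponding measures do not even converge weakly to $\lambda$.*

*Proof.* Sufficiency follows from Theorem 8, since

$$\|\psi_1*\dots*\psi_j-1\|\le\|\psi_1-1\|\prod_{i=2}^j\big(1-c_kM_i^{-2/k}\big).$$

Suppose that the series converges, and let $D$ and $W$ be as in Lemma 1. For large $i$, take the kernel of that lemma with $r=(C/M_i)^{1/k}$. It is bounded by $M_i$, and its Fourier coefficient has eigenvalues at least $1-C'M_i^{-2/k}>0$ on $W$.

For the finitely many remaining $i$, take $1-\theta+\theta1_{B_r}/\lambda(B_r)$ with a fixed small $r$ and a sufficiently small $\theta>0$. These densities are bounded by $M_i$, and their Fourier coefficients are invertible on $W$.

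The smallest singular value on $W$ of the product of the first $j$ Fourier coefficients is then bounded away from zero. This excludes weak convergence to $\lambda$. □

### 4.3 Extremal Sets in Semisimple Groups

We call a set $A$ of measure $\alpha$ *extremal* if it maximizes $\rho(1_A/\alpha)$ among all sets of measure $\alpha$.

We use two published facts. First, the volume of the fibres of a bounded semialgebraic family is a polynomial in globally subanalytic functions of the parameters and their logarithms [3]. Hence it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. Second, in an o-minimal structure, suprema over definable sets and derivatives of definable functions are definable. A definable function on an interval is $C^2$ near each endpoint and has a limit there in $[-\infty,\infty]$; see [4].

**Theorem 10.** *Let $G$ be semisimple. There is $\alpha_0>0$ such that extremal sets exist for every measure $0<\alpha<\alpha_0$. Each of them coincides, up to a null set, with a set*

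$$A=\{x:\langle u,D(x)v\rangle>t\},\qquad D\in\widehat G_0,$$

*where the stabilizers $H_u$ and $H_v$ of the unit vectors $u$ and $v$ both have codimension $k$. In particular, $A=H_uAH_v$.*

*Proof.* Put $S=\sup_DS_D$ and $\varepsilon=1-t$. Lemma 1, with $r^2$ a small multiple of $\varepsilon$, and (13) give

$$c\,\varepsilon^{1+k/2}\le S(t)\le C_k\,\varepsilon^{1+k/2},\qquad\tfrac12\le t\le1,$$

for some $c>0$. By (13), representations of dimension larger than $2C_k/c$ satisfy $S_D\le S/2$ on this interval. A semisimple group has only finitely many irreducible representations of bounded dimension. Thus $S$ is the maximum of finitely many $S_D$ on $[\frac12,1]$.

Realize $G$ as a real algebraic group of orthogonal matrices. Then each $D$ is polynomial, and $S_{u,v}(t)$ is a constant multiple of the volume of the semialgebraic set

$$\{(x,s)\in G\times\mathbb R:t<s<g_{u,v}(x)\}.$$

Hence $S$ is definable on $[\frac12,1]$. It is therefore $C^2$ on an interval $(t_1,1)$, and the three quotients

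$$\frac{S(t)}{\varepsilon^{1+k/2}},\qquad\frac{-S'(t)}{(1+\frac k2)\,\varepsilon^{k/2}},\qquad\frac{S''(t)}{(1+\frac k2)\frac k2\,\varepsilon^{k/2-1}}$$

have limits as $t\to1$. The first limit is finite and positive. By l'Hôpital's rule the three limits agree. It follows that

$$\lim_{t\to1}\frac{(1-t^2)S''(t)}{S(t)-tS'(t)}=k.$$

After increasing $t_1$, this quotient is less than $k+1$ on $(t_1,1)$.

Let $t\in(t_1,1)$, and let $(D,u,v)$ satisfy $S_{u,v}(t)=S(t)$. Lemma 2 with $w=S$ shows that the orbits of $u$ and $v$ have dimension less than $k+1$, hence equal to $k$. It also shows that $\lambda(g_{u,v}>t)=-S'(t)$.

On $(t_1,1)$ the function $-S'$ is continuous, positive and nonincreasing, and it tends to zero. Every sufficiently small $\alpha$ is therefore of the form $-S'(t)$, with $t\to1$ as $\alpha\to0$. For this $t$, every set $A$ of measure $\alpha$ and every $(D,u,v)$, inequality (6) gives

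$$\int_Ag_{u,v}\,\mathrm d\lambda\le S_{u,v}(t)+t\alpha\le S(t)+t\alpha.$$

Equality holds throughout exactly when $S_{u,v}(t)=S(t)$ and $A=\{g_{u,v}>t\}$ up to a null set. Such sets exist and have measure $\alpha$. Since the supremum in (4) is attained for $\psi=1_A/\alpha$, they are precisely the extremal sets. □

**Corollary 11.** *Let $G=\mathrm{SU}(n)$ with $n=3$ or $n\ge5$, or $G=\mathrm{Sp}(n)$ with $n\ge3$. Let $P$ be the corresponding complex or quaternionic projective space. Up to null sets, the extremal sets of sufficiently small measure are the sets $\{x:\operatorname{dist}(xp,q)<r\}$ with $p,q\in P$.*

*Proof.* By the classification of maximal subgroups of the classical groups, the closed subgroups of least codimension in these groups are the stabilizers $G_p$ of the points of $P$. Thus $H_v=G_p$ and $H_u=G_q$ in Theorem 10.

Since $P$ is a symmetric space of rank one, the $G_p$-invariant vectors in $V$ form a line. Hence

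$$g_{u,v}(x)=\pm\varphi(\operatorname{dist}(xp,q))$$

for a nonconstant spherical function $\varphi$ with $\varphi(0)=1$. The stabilizer of the line $\mathbb Rv$ contains $G_p$ and has codimension $k$, so it equals $G_p$. Therefore $|\varphi|<1$ away from $0$. Being analytic, $\varphi$ is strictly decreasing to the right of $0$ on some interval.

Only finitely many $D$ occur in the proof of Theorem 10. So for $t$ close to $1$, every nonempty set $\{g_{u,v}>t\}$ has the stated form. Conversely, all sets of this form with the same radius are two-sided translates of each other, so they have the same spectral gap. □

## 5 MISE Estimates

We return to the estimator $f_\psi^*$. For $a>0$ define

$$R_N(a)=\min_{c<1}\Big(a^2(1-\Lambda_c)^2+\frac{J_c-1-a^2\Lambda_c^2}N\Big).$$

The minimum exists. Indeed, the expression tends to infinity as $c\to1$. For $c\le-1$ we have $J_c=1+(k+1)\Lambda_c^2$, so the expression tends to $a^2$ from below as $c\to-\infty$. In particular, $R_N(a)<a^2$.

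**Theorem 12.** *Let $f\in L^2(G)$ be a density with $a=\|f-1\|>0$. For every $N$ and every fixed density $\psi\in L^2(G)$,*

$$\mathrm{MISE}(f_\psi^*)\ge R_N(a)\ge c_k'\,a^{\frac{2k}{k+4}}N^{-\frac4{k+4}}-\frac{1+a^2}N, \tag{18}$$

*where $c'_k>0$ depends only on $k$. For every $G$ the exponent of $N$ is optimal.*

*Let $G=\mathrm{SO}(n)$ with $n=3$ or $n\ge5$, and let $a\le n^{-1/2}$. Then, for every $N$, the first inequality is an equality for*

$$f(x)=1+a\sqrt n\,\langle\eta,x\xi\rangle,\qquad\psi(x)=E_c(\langle\xi,x\xi\rangle),$$

*where $\xi,\eta\in\mathbb S^{n-1}$ and $c$ is a minimizer in the definition of $R_N(a)$.*

*On $\mathrm{SO}(3)$, inequality (3) holds and its constant is optimal.*

*Proof.* The decomposition into bias and variance reads

$$\mathrm{MISE}(f^*_\psi)=\|f-f*\psi\|^2+\frac{\|\psi\|^2-\|f*\psi\|^2}N.$$

See [9, Lemma 5], whose proof applies to every compact group and every square integrable kernel. Write $\|(f-1)*\psi\|=as$, so that $0\le s\le\rho(\psi)$. The triangle inequality gives

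$$\mathrm{MISE}(f^*_\psi)\ge a^2(1-s)^2+\frac{\|\psi\|^2-1-a^2s^2}N. \tag{19}$$

If $\psi=1$, the right hand side is $a^2>R_N(a)$. Otherwise $\|\psi\|^2=J_c$ for some $c<1$, and $s\le\Lambda_c$ by Corollary 7. The right hand side of (19) decreases in $s\in[0,1]$. This proves the first inequality of (18).

For the second, note that $J_c^{2/k}(1-\Lambda_c)$ is positive and continuous in $c$, and tends to $1$ as $c\to-\infty$. As $c\to1$, the number $J_c$ is of order $(1-c)^{-k/2}$ and $1-\Lambda_c$ is of order $1-c$. Hence $1-\Lambda_c\ge b_kJ_c^{-2/k}$ for some $b_k>0$, and

$$R_N(a)\ge\min_{J>0}\Big(a^2b_k^2J^{-4/k}+\frac JN\Big)-\frac{1+a^2}N. \tag{20}$$

Computing the minimum gives (18).

To see that the exponent is optimal, take $f=1+g_{v,v}$ with a unit vector $v\in W$, and take $\psi=\psi_r$ from Lemma 1. Then $\|f-f*\psi_r\|\le Cr^2$ and $\|\psi_r\|^2\le Cr^{-k}$. The choice $r=N^{-1/(k+4)}$ gives a MISE of order $N^{-4/(k+4)}$.

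For the stated pair on $\mathrm{SO}(n)$, the condition $a\le n^{-1/2}$ ensures $f\ge0$. We have $\|f-1\|=a$ and $\|\psi\|^2=J_c$. Rotational symmetry about $\xi$ gives

$$\int_G\psi(y)\,y^{-1}\xi\,\mathrm d\lambda(y)=\Lambda_c\,\xi.$$

Hence $(f-1)*\psi=\Lambda_c(f-1)$, and the MISE equals $R_N(a)$.

On $\mathrm{SO}(3)$, the proof of Corollary 7 allows $b_2=8/9$. The minimum in (20) is then attained at $J^3=128a^2N/81$ and equals $(16/3)^{1/3}a^{2/3}N^{-2/3}$. Since $\|f\|^2=1+a^2$, this proves (3). For large $N$ this value of $J$ equals $J_c$ for some $c\ge-1$. By (17),

$$R_N(a)=\Big(\frac{16}3\Big)^{1/3}a^{2/3}N^{-2/3}+\mathcal O(N^{-1}).$$

As $R_N(a)$ is attained for $a\le3^{-1/2}$, the constant is optimal. □

The extremal density in Theorem 12 is bandlimited. On $\mathrm{SO}(3)$, kernels of variable sign therefore estimate it with a MISE of order $N^{-1}$ [9, Theorem 7]. The slower order $N^{-2/3}$ is due to nonnegativity alone.
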